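# How Much Randomness Does the Defender Need in the Symmetric Locks, Bombs and Testing Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric Locks, Bombs and Testing game, Defender hides $k$ locks in $n$ boxes, and Attacker tests every box before placing $m$ bombs. The tests are informative but make errors of both kinds. We ask how much entropy, and how many lock patterns, Defender needs. If $m\le n-k$, exact optimality requires all $\binom nk$ patterns. For near-optimality, fix the quality of the tests and bombs, let $k/n$ tend to a limit in $(0,1)$, and let $m/n$ tend to a finite limit (below $1$ if bombs never fail). Exclude a discrete set of "resonant" limits of $m/n$ and a degenerate case of ties. Then the least entropy needed to come within $n^{-t}$ per bomb of the value is $nI-\Theta(n^{1-t})$ for $0<t<1/2$, and $nI+(1+o(1))\sigma\sqrt{2tn\log n}$ for $t\ge1/2$. Here $I$ and $\sigma^2$ are the mutual information and the conditional information variance of one test. The logarithm of the least number of patterns has the same expansion. Without the two exclusions, we find the limiting damage per bomb for every positive rate of randomness. At the resonant limits a rate strictly below $I$ suffices, and we determine it.

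**AMS subject classification:** 91A27, 90B40, 94A15.

## 1 Introduction. The Model and the Question. Main Results

Games in which two opponents spread limited resources over many sites are known as Colonel Blotto games; see (Roberson, 2006) [13] and the survey (Paarporn and Marden, 2026) [11]. Their solutions are usually mixed, so a player must prepare a list of plans and draw one in secret. Sonin's Locks, Bombs and Testing (LBT) model [15] adds reconnaissance: every site is tested, imperfectly, before the attack. The symmetric game with a fixed number of locks was solved in (Sonin, 2023) [16], and the version with independent locks in (Liu and Sonin, 2021) [9]. A one-player relative is studied in (Grabchak, Li and Sonin, 2026) [5].

In [16] Defender draws uniformly from all patterns of locks, and the analysis concerns Attacker's reply. We ask *how much of this randomness is needed*. If the tests carry no information, the $n$ cyclic shifts of one pattern are already optimal. With informative tests a short list is dangerous, because the results in the other boxes help to identify the pattern in use.

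The sampling bounds of (Althöfer, 1994) [1] and (Lipton and Young, 1994) [8] do not answer this question. They give a list whose length is proportional to the logarithm of the number of Attacker's pure strategies, and that logarithm is at least of order $2^n$. Entropy constraints in repeated games were studied in (Neyman and Okada, 2000) [10], (Gossner and Vieille, 2002) [4] and (Valizadeh and Gohari, 2017) [18]. For security games, (Xu et al., 2015, 2017) [21, 22] observed that leaked information lets an attacker exploit correlations between targets, and proposed strategies of maximum entropy. Trade-offs between a secret key and an adversary's distortion appear in (Schieler and Cuff, 2014) [14]. We know of no earlier determination of the randomness needed in the LBT game.

### 1.1 Setup

There are $n$ boxes, $k$ locks with $1\le k\le n-1$, and $m\ge1$ bombs. A *pattern* $\gamma$ specifies the $l=n-k$ unlocked, or *open*, boxes. We put $Z_i=1$ if box $i$ is open and $Z_i=0$ otherwise. Given $\gamma$, the test results $S_i\in\{-,+\}$ are independent, with
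$$P(S_i=+\mid Z_i=0)=a,\qquad P(S_i=-\mid Z_i=1)=b .$$
Throughout the paper, $0<a,b<1$ and $a+b>1$.

Attacker sees the signal $S=(S_1,\dots,S_n)$ and puts $u_i$ bombs in box $i$, where $\sum_i u_i=m$. Bombs explode independently with probability $p\in(0,1]$. With $q=1-p$ and $0^0=1$, the damage is $\sum_iZ_i(1-q^{u_i})$.

A strategy of Defender is a distribution $\pi$ on patterns. Let $v(\pi)$ be the expected damage when Attacker knows $\pi$ and responds optimally. Let $v_*=\min_\pi v(\pi)$, and let $\pi_*$ be the uniform distribution. We measure randomness in two ways, using natural logarithms:
$$H(\pi)=-\sum_\gamma\pi(\gamma)\log\pi(\gamma)\ \le\ H_0(\pi)=\log|\operatorname{supp}\pi| .$$

### 1.2 One Test. Layers of Bombs

Consider a box that is open with probability $z$. The law $P_z$ of its test result and the posterior probability that it is open are
$$P_z(-)=y(z)=zb+(1-z)(1-a),\qquad P_z(+)=1-y(z),\qquad \alpha(z,s)=\frac{zP_1(s)}{P_z(s)} .$$
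Write $D$ for relative entropy and $h$ for the binary entropy function. The mutual information and the conditional information variance of the test are
$$I(z)=zD(P_1\|P_z)+(1-z)D(P_0\|P_z)=h(y(z))-zh(b)-(1-z)h(a),$$
$$\sigma^2(z)=z\operatorname{Var}_{P_1}\Big(\log\frac{P_1}{P_z}\Big)+(1-z)\operatorname{Var}_{P_0}\Big(\log\frac{P_0}{P_z}\Big).$$
The function $I$ is strictly concave and vanishes at $0$ and $1$. Also $\sigma(z)>0$ for $0<z<1$.

All asymptotic statements are made under the following assumption.

**(A)** The numbers $a,b,p$ are fixed, $n\to\infty$, $\rho_n=l/n\to\rho\in(0,1)$, and $\mu_n=m/n\to\mu\in[0,\infty)$. If $p=1$, then $\mu<1$.

The case $\mu=0$ includes a single bomb.

For a sign $s$ and $j\ge0$, the *layer* $(s,j)$ consists of the $(j+1)$-st bombs in all boxes with result $s$. In the limit it has *size* $P_\rho(s)$ and *worth* $\alpha(\rho,s)pq^j$. Let $\lambda_1>\lambda_2>\cdots$ be the distinct positive worths. Let $\mu^{(i)}$ be the total size of the layers of worth at least $\lambda_i$, and put $\mu^{(0)}=0$.

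We call $\mu$ *resonant* if $\mu=\mu^{(i)}$ for some $i\ge1$, so that the bombs run out exactly at the end of a layer. We call $\mu$ *regular* if $\mu=0$, or if $\mu^{(i-1)}<\mu<\mu^{(i)}$ and only one layer has worth $\lambda_i$. Unless $\alpha(\rho,-)q^j=\alpha(\rho,+)$ for some integer $j\ge1$, every nonresonant $\mu$ is regular.

### 1.3 Main Results

The formal statements are in Section 4.

**Exact optimality (Theorem 1).** If $m\le n-k$, or if $p=1$ and $m<n$, then $\pi_*$ is the only optimal strategy. It is remarked in [16], without proof, that departing from $\pi_*$ hurts Defender. Some restriction is necessary, since for $p=1$ and $m=n$ every strategy is optimal.

**Near-optimality (Theorem 2).** This is the main result. Under (A) with regular $\mu$, the least value of $H$, and also of $H_0$, among strategies with $v(\pi)\le v_*+mn^{-t}$ is
$$nI(\rho_n)-\Theta(n^{1-t})\quad\text{for }0<t<\tfrac12,$$
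$$nI(\rho_n)+(1+o(1))\,\sigma(\rho)\sqrt{2tn\log n}\quad\text{for }t\ge\tfrac12 .$$
The correction changes sign at $t=1/2$. In the second formula, neither term depends on the number or the quality of the bombs.

**The trade-off (Theorems 3 and 4).** Under (A), we find the limiting damage per bomb when Defender has $nR$ nats, for each $R>0$ and for both measures of randomness. The least rate that attains the limiting value is $I(\rho)$ for nonresonant $\mu$, and is strictly smaller for resonant $\mu$. In Example 2 it drops by a factor of more than fifteen.

Several ideas come from elsewhere. Our short lists are built by the soft covering method of (Wyner, 1975) [20] and (Han and Verdú, 1993) [6], in the form given by (Hayashi, 2006) [7]. The empirical distribution of an observer's forecasts, used in Theorem 3, was studied in (Gossner and Tomala, 2006) [3]. Concentration of the logarithm of a code's output law was used in (Polyanskiy and Verdú, 2014) [12].

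The converse theorems for soft covering, including the second-order result of (Watanabe and Hayashi, 2014) [19], assume that a prescribed law of the whole signal is being imitated. Defender is under no such obligation. She can keep $\lfloor\sqrt n\rfloor$ fixed boxes locked at a cost of $O(n^{-1/2})$ per bomb, and the law of $S$ is then asymptotically singular to its law under $\pi_*$. Our lower bound in Theorem 2 rests instead on a stability inequality for the game itself, Lemma 3.

Section 2 describes best responses, and Section 3 contains the auxiliary lemmas. The theorems are proved in Section 4, and open problems are listed in Section 5. Two technical proofs are deferred to the Appendix.

## 2 Best Responses. General Scheme

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$ or $\pi$.

Fix $\pi$ and let $Q$ be the law of $S$. Every signal has positive probability. Let $S_{-i}$ denote $S$ without its $i$-th coordinate, and let $S_{<i}=(S_1,\dots,S_{i-1})$. We use three conditional probabilities:
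$$\alpha_i=P(Z_i=1\mid S),\qquad \eta_i=P(Z_i=1\mid S_{-i}),\qquad \xi_i=P(Z_i=1\mid S_{<i})=E[\eta_i\mid S_{<i}].$$
Since $S_i$ is independent of $S_{-i}$ given $Z_i$,
$$\alpha_i=\alpha(\eta_i,S_i),\qquad P(S_i=s\mid S_{-i})=P_{\eta_i}(s),\qquad P(S_i=s\mid S_{<i})=P_{\xi_i}(s).\tag{1}$$
Uniformly in $z\in[0,1]$ we have
$$P_z(s)\ge c,\qquad c\le\frac{\partial\alpha(z,s)}{\partial z}=\frac{P_1(s)P_0(s)}{P_z(s)^2}\le C.\tag{2}$$

For $\beta\in[0,1]$ and $\lambda\ge0$, put
$$\psi(\beta,\lambda)=\sum_{j\ge0}(\beta pq^j-\lambda)_+ .$$
This function takes values in $[0,1]$. It is convex, nondecreasing and $1$-Lipschitz in $\beta$.

Let $N_s$ be the number of boxes with result $s$, let $K_s$ be the number of open ones among them, and write $N=N_-$. The joint law of these counts is the same for every pattern. Hence
$$p^s(N)=E[K_s\mid N]/N_s\qquad(N_s>0)$$
does not depend on $\pi$.

The *UAP attack* (the "uniform as possible" strategy of [16]) fills the layers $(s,j)$ in decreasing order of $p^s(N)pq^j$, breaking ties in a fixed order. It chooses the boxes of the last, incomplete layer uniformly at random. Part b) below is essentially contained in [16].

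**Proposition 1.** *a) For every $\pi$,*
$$v(\pi)=E\min_{\lambda\ge0}\Big[\lambda m+\sum_i\psi(\alpha_i,\lambda)\Big].\tag{3}$$
*Moreover, $v(\pi)$ is convex in $\pi$, and $v(\pi)/m$ is nonincreasing in $m$.*

*b) We have $v_*=v(\pi_*)$, and the UAP attack earns exactly $v_*$ against every pattern. Also $p^-(x)>p^+(x)>0$ for $0<x<n$.*

*Proof.* a) Given $S$, the $(j+1)$-st bomb in box $i$ adds $\alpha_ipq^j$ to the expected damage. This is nonincreasing in $j$, so a best response collects the $m$ largest of these numbers. Their sum is the minimum in (3), and their average is nonincreasing in $m$. The function $v$ is convex because it is a maximum of linear functions.

b) Under $\pi_*$, symmetry gives $\alpha_i=p^{S_i}(N)$, so the UAP attack is a best response. It commutes with permutations of the boxes, and therefore earns the same amount $v(\pi_*)$ against every pattern. This proves the first assertion.

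For a fixed signal with minus set $B$, the likelihood of the pattern with open set $U$ is proportional to
$$\omega^{|U\cap B|},\qquad \omega=\frac{ab}{(1-a)(1-b)}>1.\tag{4}$$
All patterns have positive likelihood, so $p^+>0$. Exchanging the states of an open plus box and a locked minus box multiplies the likelihood by $\omega$, so $p^->p^+$. ∎

Formula (3) suggests a limiting problem. Put
$$\phi(z,\lambda)=\sum_sP_z(s)\psi(\alpha(z,s),\lambda)=\sum_{s}\sum_{j\ge0}\big(zP_1(s)pq^j-\lambda P_z(s)\big)_+ .\tag{5}$$
For a probability measure $\nu$ on $[0,1]$ and $\mu>0$, define
$$W(\nu,\mu)=\min_{\lambda\ge0}\Big[\lambda+\frac1\mu\int\phi(z,\lambda)\,d\nu(z)\Big].$$
As Lemma 1 will show, this is the damage per bomb in a large system whose boxes are open with probabilities distributed according to $\nu$.

The function $\phi$ is continuous, convex in $z$, and zero for $\lambda\ge1$. Thus $0\le W\le1$, and $W$ is jointly continuous for $\mu>0$, with the weak topology on $\nu$.

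Let $z_{\max}$ be the largest point of the support of $\nu$. The integral $\int\phi\,d\nu$ is nonincreasing in $\lambda$, and is positive exactly when $\lambda<p\alpha(z_{\max},-)$. Consequently
$$W(\nu,\mu)\uparrow W(\nu,0):=p\,\alpha(z_{\max},-)\qquad\text{as }\mu\downarrow0.\tag{6}$$

The proofs have three stages. First we evaluate strategies that divide the boxes into classes. Next we replace such a strategy by a short list of patterns. Finally we bound an arbitrary strategy from below, using $\eta_i$ for Theorem 2 and $\xi_i$ for Theorem 3.

## 3 Auxiliary Results

### 3.1 Class Strategies and Short Lists

A *class strategy* divides the boxes into classes of sizes $n_1,\dots,n_J$. Independently in each class $j$, it leaves open a uniformly chosen set of $l_j$ boxes, where $\sum_j l_j=l$. Put $z_j=l_j/n_j$. The *profile* of the strategy is $\nu=\sum_j(n_j/n)\delta_{z_j}$. In particular, $\pi_*$ has profile $\delta_{\rho_n}$.

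**Lemma 1.** *The following bounds hold with $C=C(a,b)$.*

*a) A class strategy $\pi$ with profile $\nu$ satisfies*
$$|v(\pi)-mW(\nu,\mu_n)|\le Cm\sum_{j:\,z_j>0}n_j^{-1/2}.$$

*b) Suppose that $\pi$ keeps $d\le\min(k,n/2)$ fixed boxes locked and places the other locks uniformly. Then $v(\pi)\le v_*+Cm(d/n+n^{-1/2})$.*

The proof is in the Appendix.

For a class strategy, let $Q^0$ be the product law on signals whose factor is $P_{z_j}$ for each box of class $j$. For a signal $\mathbf s$, put
$$\iota(\gamma,\mathbf s)=\log\frac{P(\mathbf s\mid\gamma)}{Q^0(\mathbf s)} .$$
Given any $\gamma$ in the support, $\iota=\iota(\gamma,S)$ is a sum of $n$ independent, uniformly bounded terms. Its law does not depend on $\gamma$, and its mean is $n\int I\,d\nu$.

The next lemma is the truncation argument of [7], applied to payoffs.

**Lemma 2.** *Let $\pi$ be a class strategy, $\theta$ a real number and $M$ a positive integer. There is a strategy $\pi'$ supported on at most $M$ patterns such that*
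$$v(\pi')\le v(\pi)+mP(\iota>\theta)+n\sqrt{e^\theta/M}.$$

*Proof.* Let $\pi'$ be the empirical distribution of $M$ independent draws from $\pi$. Put
$$F_i(\mathbf s)=\sum_\gamma\pi(\gamma)Z_i(\gamma)P(\mathbf s\mid\gamma)\,1\{\iota(\gamma,\mathbf s)\le\theta\},$$
and define $F_i'$ in the same way from $\pi'$.

The damage never exceeds $m$. So, for any attack against $\pi'$, the event $\iota>\theta$ contributes at most $mP(\iota>\theta)$. The complementary event contributes $\sum_{\mathbf s,i}(1-q^{u_i(\mathbf s)})F'_i(\mathbf s)$, and the same sum with $F_i$ is at most $v(\pi)$. Therefore
$$v(\pi')\le v(\pi)+mP(\iota>\theta)+\sum_{i,\mathbf s}|F'_i(\mathbf s)-F_i(\mathbf s)|.$$

The random variable $F_i'(\mathbf s)$ has mean $F_i(\mathbf s)$. Its variance is at most
$$\frac1M\sum_\gamma\pi(\gamma)P(\mathbf s\mid\gamma)^2\,1\{\iota(\gamma,\mathbf s)\le\theta\}\le\frac{e^\theta}{M}\,Q^0(\mathbf s)Q(\mathbf s).$$
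Since $\sum_{\mathbf s}\sqrt{Q^0(\mathbf s)Q(\mathbf s)}\le1$, the sum of absolute differences has expectation at most $n\sqrt{e^\theta/M}$. Some draw therefore satisfies the bound. ∎

### 3.2 The Key Inequality

The next lemma says that, under a nearly optimal strategy, the other tests reveal almost nothing about a typical box.

**Lemma 3.** *Assume (A) with regular $\mu$, and fix $r\ge2$. For all large $n$ and every $\pi$,*
$$\frac1n\sum_iE|\eta_i-\rho_n|^r\le C\Big(\frac{v(\pi)-v_*}{m}+n^{-r/2}\Big).$$

*Proof.* *Step 1: the layer in which the UAP attack stops.* If $\mu=0$, let $(s,j)=(-,0)$. If $\mu^{(i_0-1)}<\mu<\mu^{(i_0)}$, let $(s,j)$ be the unique layer of worth $\lambda_{i_0}$. In both cases the worths of all other layers stay at a positive distance from the worth of $(s,j)$.

For each sign $s'$ put $A_{s'}=K_{s'}-\alpha(\rho_n,s')N_{s'}$. Given the pattern, both $A_{s'}$ and $N_{s'}-nP_{\rho_n}(s')$ are sums of $n$ independent bounded terms with total mean zero. Their $r$-th absolute moments are therefore $O(n^{r/2})$.

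Fix a small $\varepsilon>0$. Let $\mathcal G$ be the event that, for both signs,
$$|N_{s'}-nP_{\rho_n}(s')|\le\varepsilon n,\qquad |E[A_{s'}\mid N]|\le\varepsilon n .$$
This event is determined by $N$. By the inequalities of Jensen and Markov, $P(\mathcal G^c)\le Cn^{-r/2}$.

We have $p^{s'}(N)-\alpha(\rho_n,s')=E[A_{s'}\mid N]/N_{s'}$. So on $\mathcal G$ the numbers $N_{s'}/n$ and $p^{s'}(N)$ are within $O(\varepsilon)+o(1)$ of $P_\rho(s')$ and $\alpha(\rho,s')$. For small $\varepsilon$ and large $n$, it follows that on $\mathcal G$ the UAP attack stops in layer $(s,j)$. It places there a number $e$ of bombs satisfying
$$\min(e,\,N_s-e)\ge cm.\tag{7}$$
Indeed, for $\mu=0$ we have $e=m=o(n)$. For $\mu>0$, the ratios $e/n$ and $(N_s-e)/n$ are close to the positive numbers $\mu-\mu^{(i_0-1)}$ and $\mu^{(i_0)}-\mu$.

*Step 2: a better choice within that layer.* Modify the UAP attack on $\mathcal G$ by giving these $e$ bombs to the boxes of sign $s$ with the largest $\alpha_i$. Let $\bar\alpha$ be the average of $\alpha_i$ over the boxes of sign $s$. Let $T(x)$ be the sum of the $x$ largest differences $\alpha_i-\bar\alpha$ among them. Given $S$, the modification gains $pq^jT(e)$.

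The function $T$ is concave and vanishes at $0$ and $N_s$. Its maximum is $\frac12\sum_{i:S_i=s}|\alpha_i-\bar\alpha|$. Hence
$$T(e)\ge\frac{\min(e,N_s-e)}{2N_s}\sum_{i:S_i=s}|\alpha_i-\bar\alpha| .$$
The original attack earns $v_*$ against $\pi$, and the modified one earns at most $v(\pi)$. By (7),
$$E\Big[1_{\mathcal G}\sum_{i:S_i=s}|\alpha_i-\bar\alpha|\Big]\le Cn\,\frac{v(\pi)-v_*}{m}.\tag{8}$$

*Step 3: passing to $\eta_i$.* On $\mathcal G$ we have $N_s\ge cn$ and $\bar\alpha-\alpha(\rho_n,s)=E[A_s\mid S]/N_s$. Thus
$$E\big[1_{\mathcal G}\,|\bar\alpha-\alpha(\rho_n,s)|^r\big]\le Cn^{-r/2}.\tag{9}$$
The variable $\eta_i$ is a function of $S_{-i}$, and $P(S_i=s\mid S_{-i})\ge c$. By (1) and (2),
$$E|\eta_i-\rho_n|^r\le C\,E\big[1\{S_i=s\}\,|\alpha_i-\alpha(\rho_n,s)|^r\big].$$
Sum this over $i$. The event $\mathcal G^c$ contributes at most $Cn^{1-r/2}$. On $\mathcal G$, use
$$|\alpha_i-\alpha(\rho_n,s)|^r\le2^r\big(|\alpha_i-\bar\alpha|+|\bar\alpha-\alpha(\rho_n,s)|^r\big)$$
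together with (8) and (9). ∎

### 3.3 The Profile of an Arbitrary Strategy

For any $\pi$, the random measure $\hat\nu=\frac1n\sum_i\delta_{\xi_i}$ plays the role of a profile.

**Lemma 4.** *For all $n,k,m$ and $\pi$, the following bounds hold with $C=C(a,b)$.*

*a)* $\ E\big|\int z\,d\hat\nu-\rho_n\big|\le Cn^{-1/2}$.

*b)* $\ E\big(\int I\,d\hat\nu-\frac1n\log\frac1{\pi(\gamma)}\big)_+\le Cn^{-1/2}$.

*c)* $\ v(\pi)\ge m\,EW(\hat\nu,\mu_n)-Cn^{3/4}$.

The proof is in the Appendix.

## 4 Theorems. Randomness and Values

### 4.1 Exact Optimality

**Theorem 1.** *Suppose that $m\le n-k$, or that $p=1$ and $m<n$. Then $v(\pi)=v_*$ only for $\pi=\pi_*$.*

*Proof.* Let $v(\pi)=v_*$. By Proposition 1, the UAP attack is a best response to $\pi$. All signals have positive probability, so every allocation that this attack uses is optimal for the signal at which it is used.

Suppose first that $m\le l$. At a signal with $l+1$ minuses, the attack uses every $m$-subset of the minus boxes. Since $0<m<l+1$, all minus boxes have the same $\alpha_i$.

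Suppose instead that $p=1$ and $l<m<n$. At a signal with $l-1$ minuses, the attack bombs all minus boxes and an arbitrary set of $m-l+1$ of the $n-l+1$ plus boxes. Hence all plus boxes have the same $\alpha_i$.

Now fix two boxes $i\ne i'$ and an $(l-1)$-subset $B$ of the other $n-2$ boxes. We have shown that $\alpha_i=\alpha_{i'}$ at the signal with minus set $B\cup\{i,i'\}$ in the first case, and with minus set $B$ in the second. Identify each pattern with its open set. Patterns containing both or neither of $i,i'$ cancel from this equality. In either case, (4) gives
$$\sum_A\omega^{|A\cap B|}\big[\pi(A\cup\{i\})-\pi(A\cup\{i'\})\big]=0,$$
where $A$ runs over the $(l-1)$-subsets of the other $n-2$ boxes.

The matrix $(\omega^{|A\cap B|})_{A,B}$ is a principal submatrix of the $(n-2)$-fold tensor power of $\begin{pmatrix}1&1\\1&\omega\end{pmatrix}$. It is positive definite because $\omega>1$. So every bracket vanishes. Thus $\pi$ is invariant under all transpositions, and $\pi=\pi_*$. ∎

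### 4.2 Near-Optimality

We use two published inequalities. The first is a consequence of (Boucheron, Bousquet, Lugosi and Massart, 2005) [2, Theorem 2]. Let $g$ be a function of $n$ independent two-valued variables. Let $\Delta_ig$ be the difference between its two values when only the $i$-th variable changes. Then, for real $r\ge2$,
$$E(g-Eg)_+^r\le C_r\,E\Big(\sum_i(\Delta_ig)^2\Big)^{r/2}.\tag{10}$$

The second follows from Kolmogorov's exponential bounds [17, Theorem 5.2.2]. Let $X_n$ be a sum of $n$ independent, centered, uniformly bounded variables, with variance $(\sigma^2+o(1))n$ and $\sigma>0$. If $t_n\to t>0$, then
$$P\big(X_n>\sigma\sqrt{2t_nn\log n}\big)=n^{-t+o(1)}.\tag{11}$$

**Theorem 2.** *Assume (A) with regular $\mu$, and fix $t>0$. Let $\mathcal H_n$ be the minimum of $H(\pi)$ over all $\pi$ with $v(\pi)\le v_*+mn^{-t}$.*

*a) If $t<1/2$, then $cn^{1-t}\le nI(\rho_n)-\mathcal H_n\le Cn^{1-t}$ for all large $n$.*

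*b) If $t\ge1/2$, then $\mathcal H_n=nI(\rho_n)+(1+o(1))\,\sigma(\rho)\sqrt{2tn\log n}$.*

*Both statements also hold with $H_0$ in place of $H$.*

*Proof.* Since $H\le H_0$, it is enough to bound $H$ from below and $H_0$ from above. Write $\sigma=\sigma(\rho)$.

*Lower bounds.* Let $v(\pi)\le v_*+mn^{-t}$. Take $Q^0=P_{\rho_n}^{\otimes n}$ and the corresponding $\iota$, as for the class strategy $\pi_*$. The conditional law of $\iota$ is the same for all patterns. So under $\pi$, too, $\iota$ is independent of $\gamma$, with mean $nI(\rho_n)$ and variance $n\sigma^2(\rho_n)$. Put
$$g(\mathbf s)=\log\frac{Q(\mathbf s)}{Q^0(\mathbf s)},\qquad \bar g(\gamma)=E[g(S)\mid\gamma].$$

By (2), $D(P_z\|P_{z'})\le C(z-z')^2$. The chain rule, Jensen's inequality and Lemma 3 with $r=2$ now give
$$Eg(S)=\sum_iED(P_{\xi_i}\|P_{\rho_n})\le C\sum_iE(\eta_i-\rho_n)^2\le C(n^{1-t}+1).\tag{12}$$

Since $Q(\mathbf s)\ge\pi(\gamma)P(\mathbf s\mid\gamma)$, we have $\iota\le g(S)+\log(1/\pi(\gamma))$. Equivalently,
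$$\iota-nI(\rho_n)\le Y(\gamma)+g(S)-\bar g(\gamma),\qquad\text{where } Y(\gamma)=\log\frac1{\pi(\gamma)}+\bar g(\gamma)-nI(\rho_n).\tag{13}$$
Taking expectations given $\gamma$ shows that $Y\ge0$. By the definition of $Y$,
$$H(\pi)=nI(\rho_n)+EY-Eg(S).\tag{14}$$
Together with (12), this gives $H(\pi)\ge nI(\rho_n)-Cn^{1-t}$ for $t<1/2$, as required in a).

Now let $t\ge1/2$. We show that $Y$ is large with high probability. By (1) and (2),
$$|\Delta_ig|=\Big|\log\frac{y(\eta_i)}{1-y(\eta_i)}-\log\frac{y(\rho_n)}{1-y(\rho_n)}\Big|\le C|\eta_i-\rho_n| .$$
Given $\gamma$, the test results are independent. Apply (10) conditionally on $\gamma$ with $r=\max(2,2t)$, and then average over $\gamma$. Hölder's inequality and Lemma 3 give
$$E\big(g(S)-\bar g(\gamma)\big)_+^r\le Cn^{r/2-1}\sum_iE|\eta_i-\rho_n|^r\le Cn^{r/2-t}.$$
Hence $P(g(S)-\bar g(\gamma)>\sqrt n)\le Cn^{-t}$.

Fix $0<t'<t$ and put $x=\sigma\sqrt{2t'n\log n}$. By (13) and the independence of $\iota$ and $\gamma$,
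$$P\big(\iota-nI(\rho_n)>x+\sqrt n\big)\,P(Y\le x)\le Cn^{-t}.$$
By (11), the first factor is $n^{-t'+o(1)}$. Thus $P(Y\le x)\to0$, uniformly over the strategies considered. Since $Y\ge0$, we obtain $EY\ge(1-o(1))x$. By (12) and (14),
$$H(\pi)\ge nI(\rho_n)+(1-o(1))x-C\sqrt n .$$
Letting $t'\uparrow t$ proves the lower bound in b).

*Upper bounds.* For b), fix $t'>t$ and apply Lemma 2 to $\pi_*$ with
$$\theta=nI(\rho_n)+\sigma\sqrt{2t'n\log n},\qquad M=\lceil n^{2t+3}e^\theta\rceil .$$
By (11), the loss is at most $mn^{-t'+o(1)}+n^{-t-1/2}$, which is at most $mn^{-t}$ for large $n$. Also $\log M=\theta+O(\log n)$. Let $t'\downarrow t$.

For a), keep $d=\lfloor c_0n^{1-t}\rfloor$ fixed boxes locked and place the other locks uniformly. By Lemma 1 b), the loss is at most $mn^{-t}/2$ when $c_0$ is small and $n$ is large. For this class strategy the mean of $\iota$ is $lI(z)/z$, where $z=l/(n-d)\ge\rho_n+cd/n$. Since $I'(z)=D(P_1\|P_z)-D(P_0\|P_z)$,
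$$\frac{d}{dz}\,\frac{I(z)}z=-\frac{D(P_0\|P_z)}{z^2}<0.\tag{15}$$
So this mean is at most $nI(\rho_n)-cd$.

By Hoeffding's inequality, $P(\iota>\theta)\le1/n$ for some $\theta$ that exceeds the mean by $O(\sqrt{n\log n})$. Apply Lemma 2 with this $\theta$ and $M=\lceil n^4e^\theta\rceil$. The additional loss is at most $2m/n$, and
$$\log M\le nI(\rho_n)-cd+O(\sqrt{n\log n}).$$
As $t<1/2$, the last term is $o(d)$. This completes a). ∎

### 4.3 The Trade-off Between Randomness and Damage

For $R\ge0$ define
$$V(R)=\min\Big\{W(\nu,\mu):\ \int z\,d\nu=\rho,\ \ \int I\,d\nu\le R\Big\}.\tag{16}$$
The feasible set is nonempty and compact. By Section 2, $W(\cdot,\mu)$ is lower semicontinuous, including when $\mu=0$, so the minimum exists. Let $\breve V$ be the greatest convex minorant of $V$ on $[0,\infty)$. Both functions are nonincreasing.

**Theorem 3.** *Assume (A) and fix $R>0$. Then*

*a)* $\ \frac1m\min\{v(\pi):H_0(\pi)\le nR\}\to V(R)$;

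*b)* $\ \frac1m\min\{v(\pi):H(\pi)\le nR\}\to\breve V(R)$.

*Proof.* *Lower bounds.* Take any sequence of strategies satisfying the constraint, and put $L_n=\frac1n\log(1/\pi(\gamma))$. These variables are nonnegative, with means at most $R$. So every subsequence has a further subsequence along which $(\hat\nu,L_n)$ converges in law to some pair $(\nu,L)$. By Lemma 4 a) and b), almost surely $\int z\,d\nu=\rho$ and $\int I\,d\nu\le L$. Along this subsequence,
$$\liminf\frac{v(\pi)}m\ge EW(\nu,\mu)\ge EV(L).\tag{17}$$

For $\mu>0$, the first inequality follows from Lemma 4 c) and the continuity of $W$. For $\mu=0$, use Proposition 1 a) to replace $m$ by $\lceil\varepsilon n\rceil$; this does not change $\hat\nu$. We obtain the lower bound $EW(\nu,\varepsilon)$, and we let $\varepsilon\downarrow0$ using (6).

In case a), $P(L_n>R+\varepsilon)\le e^{-n\varepsilon}$ for every $\varepsilon>0$. So $L\le R$ almost surely, and the right side of (17) is at least $V(R)$. In case b), $EL\le R$ by Fatou's lemma. So the right side is at least $\breve V(R)$ by Jensen's inequality.

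*Upper bounds.* We prove the upper bound in a) for every $R\ge0$. Let $\nu$ attain (16). Choose a fine finite grid in $[0,1]$ that contains $0$ and $1$ and whose other points are not atoms of $\nu$. Split each $z$ between its two neighboring grid points, preserving its mean, and call the resulting measure $\nu'$.

As the mesh tends to zero, $W(\nu',\mu)\to W(\nu,\mu)$. This follows from continuity when $\mu>0$, and from the formula in (6) when $\mu=0$. By the strict concavity of $I$, either $\int I\,d\nu'<R$ or $\nu'$ is carried by $\{0,1\}$.

Write $\nu'=\sum_jw_j\delta_{z_j}$ with all $w_j>0$. Distribute the $l$ open and the $k$ locked boxes among classes so that class $j$ receives $(w_jz_j+o(1))n$ open boxes and $(w_j(1-z_j)+o(1))n$ locked ones. Give a class no open boxes if $z_j=0$, and no locked ones if $z_j=1$. By Lemma 1 a), and by (6) if $\mu=0$, the resulting class strategies satisfy
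$$\limsup v(\pi)/m\le W(\nu',\mu).$$

If $\nu'$ is carried by $\{0,1\}$, each of these strategies is a single pattern. Otherwise choose $R'$ with $\int I\,d\nu'<R'<R$, and apply Lemma 2 with $\theta=nR'$ and $M=\lfloor e^{nR}\rfloor$. Both error terms are $o(m)$. This proves a).

For b), note that the convex function $\breve V$ is continuous at $R>0$. So for every $\varepsilon>0$ there are $R_1,R_2\ge0$ and $\tau\in[0,1]$ such that
$$\tau R_1+(1-\tau)R_2<R,\qquad \tau V(R_1)+(1-\tau)V(R_2)\le\breve V(R)+\varepsilon .$$
Mix the strategies constructed for $R_1$ and $R_2$ with weights $\tau$ and $1-\tau$. The mixture has entropy at most $\log2+n(\tau R_1+(1-\tau)R_2)$, which is at most $nR$ for large $n$. The convexity of $v$ finishes the proof. ∎

By Lemma 1 a), $v_*/m\to W(\delta_\rho,\mu)$. For $\mu=0$, this uses the equality $W(\delta_{\rho_n},\mu_n)=p\alpha(\rho_n,-)$, which holds once $\mu_n\le y(\rho_n)$. The convexity of $\phi$ in $z$ gives $V(R)\ge W(\delta_\rho,\mu)$, with equality for $R\ge I(\rho)$. We call the least $R$ at which equality holds the *critical rate* $R_c$.

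**Theorem 4.** *Assume (A).*

*a) Let $\mu=0$ and $0\le R\le I(\rho)$. Let $z_R\in[\rho,1]$ be the solution of $\rho I(z)/z=R$. Then*
$$V(R)=p\,\alpha(z_R,-),\qquad \breve V(R)=p-p\big(1-\alpha(\rho,-)\big)\frac{R}{I(\rho)} .$$

*b) If $\mu$ is not resonant, then $R_c=I(\rho)$.*

*c) Let $\mu=\mu^{(i)}$ be resonant. For $\lambda\in(\lambda_{i+1},\lambda_i)$, let $z_-<\rho<z_+$ be the nearest points on either side of $\rho$ in the finite set*
$$\mathcal K_\lambda=\{0,1\}\cup\{z\in(0,1):\ \alpha(z,s)pq^j=\lambda\text{ for some }s\text{ and }j\ge0\}.$$
*Then*
$$R_c=\inf_{\lambda_{i+1}<\lambda<\lambda_i}\frac{(z_+-\rho)I(z_-)+(\rho-z_-)I(z_+)}{z_+-z_-}\ <\ I(\rho).$$

*Proof.* a) Suppose that $\nu$ has mean $\rho$ and is carried by $[0,z]$. Concavity gives $\int I\,d\nu\ge\rho I(z)/z$, with equality for the measure carried by $\{0,z\}$. By (15), this bound decreases strictly from $I(\rho)$ to $0$ as $z$ goes from $\rho$ to $1$. The formula for $V$ now follows from (6).

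For the second formula it suffices to show that $V$ is concave on $[0,I(\rho)]$, since it is constant afterwards. Put $y=y(z_R)$, $y_0=1-a$ and $y_\tau=y_0+\tau(y-y_0)$. Then $y-y_0=(a+b-1)z_R$, and
$$D(P_0\|P_{z_R})=(y-y_0)^2\int_0^1\frac{\tau\,d\tau}{y_\tau(1-y_\tau)} .$$
By (2) and (15),
$$-\frac{dR}{dV}=\frac{\rho\,y^2D(P_0\|P_{z_R})}{p\,b\,y_0\,z_R^2}=\frac{\rho(a+b-1)^2}{p\,b\,y_0}\int_0^1\tau\,\frac{y}{y_\tau}\,\frac{y}{1-y_\tau}\,d\tau .$$
Both fractions in the integrand are nondecreasing in $y$, and $y$ increases with $V$. So $R$ is a decreasing concave function of $V$, and its inverse is also concave.

b) and c). The case $\mu=0$ follows from a), so let $\mu>0$. Let $\Lambda$ be the set of minimizers of $\lambda\mu+\phi(\rho,\lambda)$. This function of $\lambda$ is convex, and its slope equals $\mu$ minus the total size of the layers of worth greater than $\lambda$. Hence $\Lambda=\{\lambda_i\}$ if $\mu^{(i-1)}<\mu<\mu^{(i)}$, and $\Lambda=[\lambda_{i+1},\lambda_i]$ if $\mu=\mu^{(i)}$.

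Let $\nu$ have mean $\rho$. By Jensen's inequality, $\int\phi(z,\lambda)\,d\nu\ge\phi(\rho,\lambda)$ for every $\lambda$. Therefore $W(\nu,\mu)=W(\delta_\rho,\mu)$ exactly when equality holds here for some $\lambda\in\Lambda$. This means that $\nu$ is carried by an interval on which $\phi(\cdot,\lambda)$ is affine. By (5), the maximal such intervals are those between consecutive points of $\mathcal K_\lambda$.

If $\lambda$ is the worth of a layer, then $\rho\in\mathcal K_\lambda$, which forces $\nu=\delta_\rho$. This proves b).

If $\lambda_{i+1}<\lambda<\lambda_i$, the admissible measures are those with mean $\rho$ carried by $[z_-,z_+]$. Among them, $\int I\,d\nu$ is smallest for the measure on the two endpoints. By strict concavity this smallest value is below $I(\rho)$, which proves c). ∎

### 4.4 Applications

**Example 1.** Take the parameters $a=7/12$, $b=3/4$ and $p=0.6$ used in [16], with $\rho=1/2$. Then
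$$y(\rho)=\tfrac7{12},\qquad \alpha(\rho,-)=\tfrac9{14},\qquad \alpha(\rho,+)=\tfrac3{10},\qquad I(\rho)\approx0.0584,\qquad \sigma^2(\rho)\approx0.109 .$$
The resonant values are $7/12,\ 1,\ 19/12,\ 2,\dots$, and all other values of $\mu$ are regular.

Against one bomb, exact optimality takes about $0.693n$ nats. Accuracy $1/n$ takes asymptotically only about $8.4\%$ of that. As the entropy per box grows from $0$ to $I(\rho)$, the limiting damage falls linearly from $0.6$ to $27/70$.

**Example 2.** Take $a=b=0.99$, $p=1$ and $\rho=1/2$. For every $\mu\in[0,1)$ other than $1/2$, the critical rate is $I(1/2)\approx0.637$.

The value $\mu=1/2$ is resonant. For $\lambda=1/2$ we have $\mathcal K_\lambda=\{0,\ 0.01,\ 0.99,\ 1\}$, and so
$$R_c\le I(0.99)=h(0.9802)-h(0.99)<0.042 .$$
Here Defender may announce one half of the boxes that is $99\%$ locked and another half that is $99\%$ open. Where a test contradicts the announcement, the posterior probability tends to $1/2$. Bombing the minus boxes therefore remains optimal in the limit, and at $\mu=1/2$ this uses up exactly the available bombs.

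## 5 Concluding Remarks. Open Problems

Our results concern an Attacker who knows $\pi$ and has no computational limits. The lists in Lemma 2 are chosen at random and may then be made public; only the draw from the list must be secret.

Three questions remain open.

1. What is the second-order term when $\mu$ is not regular? For resonant $\mu$, Theorems 3 and 4 show that the conclusion of Lemma 3 fails.
2. What is the exact constant in front of $n^{1-t}$ in Theorem 2 a)?
3. What is the set of exactly optimal strategies outside the range of Theorem 1?

## 6 Appendix. Technical Proofs

*Proof of Lemma 1.* For finite vectors $x$ and $\beta$ with $x_\kappa\ge0$ and $\beta_\kappa\in[0,1]$, put
$$G(x,\beta)=\min_{\lambda\ge0}\Big[\lambda m+\sum_\kappa x_\kappa\psi(\beta_\kappa,\lambda)\Big]\in[0,m].$$
Suppose that $x'\le(1+\varepsilon)x$ and $\beta'\le\beta+\varepsilon$ in every coordinate. Then $\psi(\beta'_\kappa,\lambda+\varepsilon)\le\psi(\beta_\kappa,\lambda)$, and consequently
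$$G(x',\beta')\le(1+\varepsilon)G(x,\beta)+\varepsilon m\le G(x,\beta)+2\varepsilon m.\tag{18}$$

a) Classes with $z_j=0$ contribute nothing to (3) or to $W$. For each other class, let the cell $\kappa=(j,s)$ consist of its boxes with result $s$. Let $N_\kappa$ be the size of this cell and $K_\kappa$ the number of open boxes in it.

By symmetry, $\alpha_i$ equals $\hat\beta_\kappa=E[K_\kappa\mid S]/N_\kappa$ on the cell; for an empty cell put $\hat\beta_\kappa=0$. Thus $v(\pi)=EG((N_\kappa),(\hat\beta_\kappa))$. On the other hand, $mW(\nu,\mu_n)=G(x,\beta)$ with $x_\kappa=n_jP_{z_j}(s)$ and $\beta_\kappa=\alpha(z_j,s)$.

Given the pattern, both $N_\kappa-x_\kappa$ and $K_\kappa-\beta_\kappa N_\kappa$ have mean zero and variance at most $n_j$. Also $x_\kappa\ge cn_j$. So the event that $N_\kappa<x_\kappa/2$ for some cell has probability at most $C\sum_j1/n_j$. On this event the two values of $G$ differ by at most $m$.

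Off this event, (18) applies in both directions with
$$\varepsilon=C\sum_{\kappa=(j,s)}\frac{|N_\kappa-x_\kappa|+\big|E[K_\kappa-\beta_\kappa N_\kappa\mid S]\big|}{n_j}.$$
The expectation of this quantity is at most $C\sum_jn_j^{-1/2}$, which proves a).

b) Put $z=l/(n-d)$, so that $0\le z-\rho_n\le2d/n$. By (2),
$$(n-d)P_z(s)\le(1+Cd/n)\,nP_{\rho_n}(s),\qquad \alpha(z,s)\le\alpha(\rho_n,s)+Cd/n .$$
Apply (18), and then apply a) to both $\pi$ and $\pi_*$. ∎

*Proof of Lemma 4.* Let $f(z,x,s)$ be a function with $|f|\le1$, where $z\in[0,1]$, $x\in\{0,1\}$ and $s$ is a sign. Put
$$f_x(z)=\sum_sP_x(s)f(z,x,s),\qquad \bar f(z)=zf_1(z)+(1-z)f_0(z).$$
We claim that
$$E\Big|\sum_if(\xi_i,Z_i,S_i)-n\int\bar f\,d\hat\nu\Big|\le C\sqrt n.\tag{19}$$

The terms $f(\xi_i,Z_i,S_i)-f_{Z_i}(\xi_i)$ are bounded martingale differences for the filtration generated by $(\gamma,S_1,\dots,S_i)$. The remaining terms are
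$$f_{Z_i}(\xi_i)-\bar f(\xi_i)=(Z_i-\xi_i)\big(f_1(\xi_i)-f_0(\xi_i)\big),$$
where the second factor is a bounded function of $S_{<i}$. For the first factor we have
$$(a+b-1)(Z_i-\xi_i)=\big[1\{S_i=-\}-y(\xi_i)\big]-\big[1\{S_i=-\}-y(Z_i)\big].$$
By (1), the first bracket is a martingale difference for the filtration generated by $(S_1,\dots,S_i)$. The second is one for the filtration that also includes $\gamma$. So the expression in (19) is a sum of three martingales with bounded increments, each in its own filtration. Each has second moment $O(n)$, which proves (19).

a) Take $f(z,x,s)=x$. Then $\bar f(z)=z$, and $\sum_iZ_i=n\rho_n$.

b) Take $f(z,x,s)=\log(P_x(s)/P_z(s))$. This is bounded by (2), so (19) applies after rescaling. Here $\bar f=I$, and by (1),
$$\sum_if(\xi_i,Z_i,S_i)=\log\frac{P(S\mid\gamma)}{Q(S)}\le\log\frac1{\pi(\gamma)} .$$

c) Partition $[0,1]$ into $J$ intervals $B$ of length $1/J$, and choose a point $z_B$ in each. The cell $\kappa=\{i:\xi_i\in B,\ S_i=s\}$ is determined by $S$.

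Apply (19) to the function $f(z,x,s')=1\{z\in B,\ s'=s\}$. Apply it also to this function multiplied by $x-\alpha(z,s)$, for which $\bar f=0$. Conditioning the second estimate on $S$, we obtain
$$E\Big|\,|\kappa|-n\int_BP_z(s)\,d\hat\nu\Big|\le C\sqrt n,\qquad E\Big|\sum_{i\in\kappa}\big(\alpha_i-\alpha(\xi_i,s)\big)\Big|\le C\sqrt n.\tag{20}$$

The convex function $\psi(\cdot,\lambda)$ has a supporting line at $\alpha(z_B,s)$ with slope in $[0,1]$. Hence, for every $\lambda$,
$$\sum_{i\in\kappa}\psi(\alpha_i,\lambda)\ge|\kappa|\,\psi(\alpha(z_B,s),\lambda)-\Big|\sum_{i\in\kappa}\big(\alpha_i-\alpha(z_B,s)\big)\Big| .$$
On $B$, the function $\alpha(\cdot,s)$ varies by at most $C/J$. Recall also that $0\le\psi\le1$ and that $\psi$ is $1$-Lipschitz in its first argument. Summing over the $2J$ cells and using (20), we get
$$\sum_i\psi(\alpha_i,\lambda)\ge n\int\phi(z,\lambda)\,d\hat\nu-\mathcal E\qquad\text{for all }\lambda\ge0,$$
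where the random variable $\mathcal E$ does not depend on $\lambda$ and satisfies $E\mathcal E\le C(n/J+J\sqrt n)$. Take $J=\lceil n^{1/4}\rceil$ and substitute into (3). ∎

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199 (1994), 339–355.

[2] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33 (2005), 514–560.

[3] O. Gossner and T. Tomala. Empirical distributions of beliefs under imperfect observation. *Math. Oper. Res.* 31 (2006), 13–30.

[4] O. Gossner and N. Vieille. How to play with a biased coin? *Games Econom. Behav.* 41 (2002), 206–226.

[5] M. Grabchak, X. Li and I. M. Sonin. The Test and Find model. arXiv:2608.29390 (2026).

[6] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39 (1993), 752–772.

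[7] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52 (2006), 1562–1575.

[8] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *Proc. 26th ACM STOC* (1994), 734–740.

[9] L. Liu and I. M. Sonin. Locks, Bombs and Testing: the case of independent locks. In *Modern Trends in Controlled Stochastic Processes*, Springer, 2021.

[10] A. Neyman and D. Okada. Repeated games with bounded entropy. *Games Econom. Behav.* 30 (2000), 228–247.

[11] K. Paarporn and J. R. Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979 (2026).

[12] Y. Polyanskiy and S. Verdú. Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inform. Theory* 60 (2014), 5–21.

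[13] B. Roberson. The Colonel Blotto game. *Econom. Theory* 29 (2006), 1–24.

[14] C. Schieler and P. Cuff. Rate-distortion theory for secrecy systems. *IEEE Trans. Inform. Theory* 60 (2014); arXiv:1305.3905.

[15] I. M. Sonin. Blotto game with testing (the locks, bombs and testing model). *Stochastics*.

[16] I. M. Sonin. Symmetric case of Locks, Bombs and Testing model. arXiv preprint, July 2023.

[17] W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[18] M. Valizadeh and A. Gohari. Playing games with bounded entropy. arXiv:1702.05719 (2017).

[19] S. Watanabe and M. Hayashi. Strong converse and second-order asymptotics of channel resolvability. arXiv:1404.5507 (2014).

[20] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21 (1975), 163–179.

[21] H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi and M. Tambe. Security games with information leakage: modeling and computation. arXiv:1504.06058 (2015).

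[22] H. Xu, M. Tambe, S. Dughmi and V. L. Noronha. Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912 (2017).
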